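\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,a4}

\DeclareMathOperator{\CR}{\mathsf{CR}}
\DeclareMathOperator{\PR}{\mathsf{PR}}
\DeclareMathOperator{\vol}{vol}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\Xb{\mathbf{X}}
\def\Zb{\mathbf{Z}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\eb{\mathbf{e}}
\def\ub{\mathbf{u}}
\def\vb{\mathbf{v}}
\def\SC{{\mathscr C}}
\newcommand{\fin}{\mbox{}~\hfill\mbox{$\Box$}}
\newcommand{\carre}{\mbox{}~\hfill\rule{2mm}{2mm}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Incremental space-filling design in the maximum norm: a de Bruijn--Erd\H{o}s inequality in every dimension, asymptotically sharp up to a doubling of the size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies how much covering performance is lost when designs in $[0,1]^d$ must be nested, distances being measured in the maximum norm. We prove that the covering radii of the prefixes of an ordered design satisfy an explicit inequality, valid for all dimensions and sizes, which for $d=1$ yields the bound of de Bruijn and Erd\H{o}s. When the largest size of interest is at most twice the smallest, this inequality is also sufficient, up to a factor that tends to one as the size grows with $d$ fixed. This gives the exact asymptotic efficiency of the best incremental designs over such ranges, and a similar characterization holds for the packing radius. Every infinite sequence has infinitely many prefixes that contain at least $2-O(1/d)$ times as many points as the smallest design with the same covering radius, whereas Niederreiter's lower bound on this factor tends to 1 as $d\to\infty$. The best dispersion constant therefore exceeds $1/2$ by a term of exact order $1/d$. Its value remains open for $d\geq2$; for $d=2$ we place it between $0.638$ and $0.660$.

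{\bf keywords} Covering; Dispersion; Nested designs; Lattice tilings; Computer experiments; Space-filling design
\end{abstract}

\section{Introduction and motivation}

When the number of runs of a computer experiment is not fixed in advance, one uses an ordered list of points $\xb_1,\xb_2,\ldots$ and wants each prefix $\Xb_k$, for $k$ in some range $[m,n]$, to have a small covering radius. Nogales G\'omez, Pronzato and Rendas \cite{NPR} propose greedy algorithms for this task, and judge them by the whole trajectory of covering radii. Their goal is to stay close to the optimal radius at every size. They also observe that optimal designs are not nested, so that some loss is unavoidable.

This raises a question that does not depend on any algorithm: \emph{which trajectories can an incremental design achieve?} We consider it in the hypercube with the maximum norm. The authors of \cite{NPR} use the Euclidean norm, to which we return in Section~\ref{S:norms}. The maximum norm is the classical one in the theory of dispersion \cite[Chap.~6]{N92}, and the optimal covering radius is known for it in every dimension, so the cost of nesting can be isolated.

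\paragraph{Background.}
Coffee-house design is 50\% efficient at all sizes \cite{Gonzalez}. This guarantee cannot be improved for general finite domains, even on the line \cite{Kozma}. The algorithm is also optimal for the mesh-ratio \cite{PZ}. None of these facts determines the best covering efficiency in the hypercube.

For $d=1$ the problem is well understood. De Bruijn and Erd\H{o}s \cite{dBE} found the optimal constant for infinite sequences on the circle, and the sequence of Ruzsa recalled in \cite{NPR} attains the same constant on the interval. Nested maximin designs on the interval were optimized by van Dam, Husslage and den Hertog \cite{vDHH}. In dimension $d$, the central quantity is Niederreiter's constant
\[
c_d=\inf\ \limsup_{n\to\infty}\ n^{1/d}\CR(\Xb_n)\,,
\]
where the infimum is over all sequences in $[0,1]^d$. One has $c_1=1/\log4$. For $d\geq2$, the best published bounds that we know are
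\begin{equation}\label{old}
\frac12\left[\frac{d-1}{d\,(2^{(d-1)/d}-1)}\right]^{1/d}\leq c_d\leq\frac1{\log4}\,;
\end{equation}
see \cite{N85} and \cite[Chap.~6]{N92}. The number $(2c_d)^d$ is the factor by which nesting multiplies the number of points needed. The bracket in \eqref{old} tends to 1, which leaves open whether nesting costs anything in high dimension.

\paragraph{Claims and outline of the arguments.}
The algorithms of \cite{NPR} rest on the covering measure, that is, the volume lying within distance $r$ of the design. Its submodularity bounds the best increment from below. We bound \emph{every} increment from above: if a design covers the cube at a radius slightly larger than $r$, then it already covers, at radius $r$, most of any ball that can be added. Summing increments gives one inequality on the trajectory (Theorem~\ref{T:ineq}).

Our main result is that for $n\leq2m$ this inequality is asymptotically the only constraint, for every fixed $d$ (Theorem~\ref{T:converse}). We deduce the exact asymptotic cost of nesting over such ranges (Corollary~\ref{C:exact}), which to our knowledge was not known in any dimension $d\geq2$. For the range $[m,2m]$ it is a factor $1/\log2$ in the number of points when $d=1$, and the factor tends to $8/5$ as $d\to\infty$. Theorem~\ref{T:packing} is the analogue for the packing radius.

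For infinite sequences we obtain $(2c_d)^d\geq2(d+1)/(d+2)$, and in the plane we narrow the interval \eqref{old} from about $[0.549,0.721]$ to $[0.638,0.660]$. We do not determine $c_d$ for any $d\geq2$. Our constructions are asymptotic and are not intended for small designs.

\paragraph{Paper organization.}
Section~\ref{S:ineq} proves the inequality and Section~\ref{S:exact} states its converse. Section~\ref{S:infinite} deals with infinite sequences and Section~\ref{S:norms} with other norms. The longer constructions are in the appendix.

\paragraph{Basic definitions and notation.}
We write $\SC_d=[0,1]^d$ and $t_+=\max\{t,0\}$. The canonical basis is $\eb_1,\ldots,\eb_d$, and $\mathbf{1}_d=\sum_j\eb_j$. Except in Section~\ref{S:norms}, $\|\cdot\|$ is the maximum norm. All cubes and boxes are axis-parallel. For a design $\Zb_n=\{\zb_1,\ldots,\zb_n\}\subset\SC_d$, with repetitions allowed, the covering and packing radii are
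\[
\CR(\Zb_n)=\max_{\xb\in\SC_d}\min_i\|\xb-\zb_i\|\,,\qquad
\PR(\Zb_n)=\tfrac12\min_{i\neq j}\|\zb_i-\zb_j\|\,.
\]
An incremental design is an ordered design, with prefixes $\Xb_k=[\xb_1,\ldots,\xb_k]$. Our constructions may produce points outside $\SC_d$. In the covering problem we project them onto $\SC_d$ coordinate by coordinate, which increases no distance to a point of $\SC_d$.

The minimum of $\CR(\Zb_n)$ is $\CR_n^\star=1/(2\lfloor n^{1/d}\rfloor)$. We call
\[
\Theta(\Zb_n)=n\,[2\CR(\Zb_n)]^d\geq1
\]
the \emph{density} of $\Zb_n$. For small radii, it is asymptotically the ratio of $n$ to the size of the smallest design that covers $\SC_d$ as well as $\Zb_n$ does. The efficiency $\CR_n^\star/\CR(\Zb_n)$ is equivalent to $\Theta(\Zb_n)^{-1/d}$ as $n\to\infty$.

\section{Covering measures and nested designs}\label{S:ineq}

\subsection{An upper bound on increments}

As in \cite{NPR}, the covering measure of a design $\Zb$ at radius $r$ is
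\[
\Phi_r(\Zb)=\vol\left\{\SC_d\cap(\Zb+[-r,r]^d)\right\}.
\]

\begin{lemma}\label{L:gain}
Let $0<r\leq1/2$ and $R\geq\max\{r,\CR(\Zb)\}$. For every $\xb\in\SC_d$,
\[
\Phi_r(\Zb\cup\{\xb\})-\Phi_r(\Zb)\leq(2r)^d-(4r-2R)_+^d\,.
\]
\end{lemma}

\noindent\emph{Proof.}
We may assume $R<2r$. Choose a cube $Q\subset\SC_d$ of side $2r$ that contains $\SC_d\cap(\xb+[-r,r]^d)$. Move the origin so that $Q=[-r,r]^d$, and set $\delta=R-r$ and $a=r-\delta>0$. It is enough to show that
\begin{equation}\label{local}
\vol\left\{Q\cap(\Zb+[-r,r]^d)\right\}\geq(2a)^d\,.
\end{equation}

The nonempty boxes $P_\zb=[-a,a]^d\cap(\zb+[-R,R]^d)$, $\zb\in\Zb$, cover $[-a,a]^d$. Since $R\geq a$, the $j$th side of $P_\zb$ has right endpoint $a$ if $z_j\geq0$, and left endpoint $-a$ if $z_j<0$. For $j=1,\ldots,d$ in turn, translate each box by $\delta\eb_j$ if $z_j\geq0$ and by $-\delta\eb_j$ otherwise.

No step decreases the volume of the union. Indeed, a line parallel to $\eb_j$ meets the same boxes before and after step $j$. Among these boxes, let $\ell_+$ be the largest length of a $j$th side with $z_j\geq0$, and $\ell_-$ the largest with $z_j<0$; set the value to zero if there is no such box. Before the step, the two groups of intervals are attached to the two ends of $[-a,a]$, and their union has length $\min\{\ell_++\ell_-,2a\}$. After the step they are attached to the two ends of $[-r,r]$, and their union has length $\min\{\ell_++\ell_-,2r\}$. By Fubini's theorem, the final union has volume at least $(2a)^d$.

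If $z_j\geq0$, the final $j$th side of $P_\zb$ is $[\max\{-a,z_j-R\}+\delta,\ r]$, which lies in $[-r,r]\cap[z_j-r,z_j+r]$. The case $z_j<0$ is symmetric. The final position of $P_\zb$ is thus inside $Q\cap(\zb+[-r,r]^d)$, and \eqref{local} follows.
\carre

\medskip
Moving sets one coordinate at a time is a known device for inequalities of Kneser--Poulsen type; see \cite{BN}. Here it is applied to the pieces that the old balls cut out of a shrunken copy of the new one.

\subsection{The inequality}

\begin{theorem}\label{T:ineq}
Let $d\geq1$, $1\leq m\leq n$ and $s_m\geq\cdots\geq s_n>0$. If an incremental design in $\SC_d$ satisfies $2\CR(\Xb_k)\leq s_k$ for $m\leq k\leq n$ in the maximum norm, then
\begin{equation}\label{main}
n\,s_n^d-\sum_{k=m}^{n-1}(2s_n-s_k)_+^d\geq1\,.
\end{equation}
\end{theorem}

\noindent\emph{Proof.}
The sum has at most $n-1$ terms, each at most $s_n^d$, so \eqref{main} holds if $s_n>1$. Otherwise take $r=s_n/2$. Then $\Phi_r(\Xb_m)\leq m\,s_n^d$ and $\Phi_r(\Xb_n)=1$. Lemma~\ref{L:gain} with $R=s_k/2$ gives
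\[
\Phi_r(\Xb_{k+1})-\Phi_r(\Xb_k)\leq s_n^d-(2s_n-s_k)_+^d\,.
\]
Summing over $k=m,\ldots,n-1$ yields \eqref{main}.
\carre

\medskip
Without the sum, \eqref{main} is the usual volume bound. Each term of the sum is an overlap forced on $\Xb_n$ by the good performance of an earlier prefix.

\section{Optimal designs when the size at most doubles}\label{S:exact}

\subsection{Lattices that attain the bound}

For $0\leq\lambda<1$, let $\Lambda_\lambda$ be the lattice generated by
\[
\vb_j=\eb_j-\lambda\,\eb_{j+1}\quad(1\leq j<d)\,,\qquad \vb_d=2\,\eb_d-\lambda\,\eb_1\,.
\]
Its determinant is $2-\lambda^d$. It is one of the lattices with which Stein \cite{Stein} tiled $\RR^d$ by a notched box; see also \cite{Kol}. We use the fact that it covers space with two different boxes.

\begin{lemma}\label{L:lattice}
The cubes of side $2-\lambda$ centered at the points of $\Lambda_\lambda$ cover $\RR^d$. So do the cubes of side $1$ centered at the points of $\Lambda_\lambda\cup(\Lambda_\lambda+\eb_d)$.
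\end{lemma}

\noindent\emph{Proof.}
Fix $\xb\in\RR^d$. Among the points of $\xb+\Lambda_\lambda$ with nonnegative coordinates, let $\yb$ have the smallest coordinate sum. Each $\vb_j$ has a positive coordinate sum, so $\yb-\vb_j$ must have a negative coordinate. Hence $\yb\in[0,1)^{d-1}\times[0,2)$. After a common translation of all cubes, this proves the second claim.

If $y_d\geq1$, then $\yb\in\eb_d+[0,1]^d$. If $y_d<1$, adding the lattice vector $\sum_j\vb_j=(1-\lambda)\mathbf{1}_d+\eb_d$ gives a point of $\eb_d+[1-\lambda,2-\lambda]^d$. Every coset of $\Lambda_\lambda$ thus meets $\eb_d+[0,2-\lambda]^d$, which proves the first claim.
\carre

\medskip
Per fundamental cell, these two nested coverings have one point and two points respectively. With sides $2-\lambda$ and $1$, the left-hand side of \eqref{main} is $2-\lambda^d$, exactly the volume of the cell.

\subsection{The achievable trajectories}

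Using different values of $\lambda$ in different slabs of $\SC_d$ gives the following converse of Theorem~\ref{T:ineq}. The proof is in the appendix.

\begin{theorem}\label{T:converse}
Let $d\geq1$, $n\geq60^{2d}$ and $n/2\leq m\leq n$. If $s_m\geq\cdots\geq s_n>0$ satisfy \eqref{main}, then there is an incremental design in $\SC_d$ such that, in the maximum norm,
\[
2\CR(\Xb_k)\leq\left(1+62\,n^{-1/(2d)}\right)s_k\quad\mbox{for all }m\leq k\leq n\,.
\]
\end{theorem}

For $n\leq2m$, choosing the best trade-off between sizes thus reduces asymptotically to an optimization under the single constraint \eqref{main}. We solve it for two-stage designs and for designs that must be good over the whole range.

\begin{corollary}\label{C:exact}
Fix $d\geq1$ and $1<\beta\leq2$, and let $n=\lfloor\beta m\rfloor$. In the maximum norm, with minima taken over incremental designs in $\SC_d$,
\begin{align}
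\lim_{m\to\infty}\ \min\ \max\{\Theta(\Xb_m),\Theta(\Xb_n)\}
&=\left[1-(1-1/\beta)\,(2-\beta^{1/d})_+^d\right]^{-1},\label{two}\\
\lim_{m\to\infty}\ \min\ \max_{m\leq k\leq n}\Theta(\Xb_k)
&=\left[1-\int_{1/\beta}^1(2-t^{-1/d})_+^d\,\mathrm{d}t\right]^{-1}.\label{range}
\end{align}
For $\beta>2$, the right-hand sides are lower bounds on the corresponding lower limits.
\end{corollary}

\noindent\emph{Proof.}
The condition $\Theta(\Xb_k)\leq\theta$ means $2\CR(\Xb_k)\leq s_k$ with $s_k=(\theta/k)^{1/d}$. For these values, \eqref{main} reads
\begin{equation}\label{riemann}
\theta\left[1-\frac1n\sum_{k=m}^{n-1}\left(2-(k/n)^{-1/d}\right)_+^d\right]\geq1\,.
\end{equation}
This is necessary by Theorem~\ref{T:ineq}. When $\beta\leq2$, Theorem~\ref{T:converse} shows that it is sufficient up to a factor $1+o(1)$ on $\theta$. The Riemann sum converges to the integral in \eqref{range}. For \eqref{two}, take instead $s_k=(\theta/m)^{1/d}$ for $m\leq k<n$, which is legitimate because $\CR(\Xb_k)\leq\CR(\Xb_m)$.
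\carre

\begin{remark}[Large $d$]\label{R:large}
Since $(2-t^{-1/d})_+^d\to t$ as $d\to\infty$, the right-hand sides of \eqref{two} and \eqref{range} tend to $\beta^2/(\beta^2-\beta+1)$ and $2\beta^2/(\beta^2+1)$. For $\beta=2$ these limits are $4/3$ and $8/5$.
\fin
\end{remark}

\subsection{Packing radius}

For the packing radius, the necessary condition is a direct volume count. The point of the next theorem is that this count is sharp. The proof, in the appendix, uses the lattice of the tiling of $\RR^d$ by cubes of two sizes \cite{Kol,Fuhrer}.

\begin{theorem}\label{T:packing}
Let $d\geq1$, $2\leq m\leq n$ and $p_m\geq\cdots\geq p_n>0$, and set
\[
V=m\,p_m^d+\sum_{k=m+1}^n(2p_k-p_m)_+^d\,.
\]
If an incremental design in $\SC_d$ satisfies $2\PR(\Xb_k)\geq p_k$ for $m\leq k\leq n$ in the maximum norm, then $V\leq(1+p_m)^d$. Conversely, if $V\leq1$ and $n\leq2m$, then some incremental design satisfies
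$2\PR(\Xb_k)\geq(1-31\,n^{-1/(2d)})\,p_k$ for $m\leq k\leq n$.
\end{theorem}

For example, let $n/m\to\beta\in(1,2]$ with $n\leq2m$, and take $p_m=(\theta/m)^{1/d}$ and $p_k=(\theta/n)^{1/d}$ for $k>m$. The largest value of $k\,[2\PR(\Xb_k)]^d$ that can be guaranteed at both $k=m$ and $k=n$ tends to
\[
\left[1+(1-1/\beta)\,(2-\beta^{1/d})^d\right]^{-1}.
\]
This differs from \eqref{two} only by a sign. For $d=1$ and $\beta=\sqrt2$ it gives the loss of 14.64\% found in \cite{vDHH}.

\section{Infinite sequences}\label{S:infinite}

Let $\Theta_d=(2c_d)^d$, the infimum of $\limsup_n\Theta(\Xb_n)$ over all sequences in $\SC_d$.

\begin{theorem}\label{T:infinite}
In the maximum norm, for every $d\geq1$,
\begin{equation}\label{new}
\Theta_d\geq\left[1-d\int_0^1\frac{v^d}{1+v}\,\mathrm{d}v\right]^{-1}\geq\frac{2(d+1)}{d+2}\,.
\end{equation}
Consequently, $\log2-o(1)\leq d\,(2c_d-1)\leq\log4+o(1)$ as $d\to\infty$.
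\end{theorem}

\noindent\emph{Proof.}
Suppose that $\Theta(\Xb_k)\leq\theta$ for all $k\geq m$. Letting $n\to\infty$ in \eqref{riemann} gives
\[
\theta\left[1-\int_{2^{-d}}^1(2-t^{-1/d})^d\,\mathrm{d}t\right]\geq1\,.
\]
The substitution $t=[(1+v)/2]^d$ yields the first inequality in \eqref{new}. The second follows from $1+v\leq2$.

For the last claim we also need a constant upper bound on $\Theta_d$. The usual doubling argument, which we do not try to optimize, gives $\Theta_d\leq4$. List the centered regular grids with $\lceil2^{i/d}\rceil^d$ points, $i=0,1,\ldots$, one after the other. While grid $i+1$ is being listed, $[2\CR(\Xb_n)]^d\leq2^{-i}$ and $n\leq(1+o(1))\,2^{i+2}$. It remains to expand $2c_d=\Theta_d^{1/d}$.
\carre

\medskip
For $d=1$, the first bound in \eqref{new} is the exact value $1/\log2$. Table~\ref{Tb} compares it with \eqref{old} in higher dimensions.

\begin{table}[ht]
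\caption{Cost of nesting in number of points (maximum norm, values rounded).}\label{Tb}
\centering
\begin{tabular}{lcccccc}
\hline
$d$ & 1 & 2 & 3 & 5 & 10 & $\to\infty$\\
\hline
Lower bound on $\Theta_d$ from \cite{N85,N92} & 1.44 & 1.21 & 1.13 & 1.08 & 1.04 & 1\\
Exact value \eqref{range} for the range $[m,2m]$ & 1.44 & 1.54 & 1.56 & 1.58 & 1.59 & $8/5$\\
First lower bound on $\Theta_d$ in \eqref{new} & 1.44 & 1.63 & 1.73 & 1.82 & 1.91 & 2\\
\hline
\end{tabular}
\end{table}

In the plane, a doubling step that attains \eqref{two} can be repeated indefinitely. This settles the problem for sequences used only at sizes $2^i$, and narrows it considerably for all sizes. The proof is in the appendix.

\begin{theorem}\label{T:plane}
In the square with the maximum norm, the infimum of $\limsup_i\Theta(\Xb_{2^i})$ over all sequences is $(1+\sqrt2)/2$. Moreover,
\[
\frac1{2-\log4}\leq\Theta_2\leq\frac{1+\sqrt2}{\log4}\,,
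\qquad\mbox{so that}\qquad 0.638<c_2<0.660\,.
\]
\end{theorem}

\section{Other norms}\label{S:norms}

In this section $\CR$ and $\CR_n^\star$ refer to an arbitrary norm on $\RR^d$, whose unit ball has volume $\omega$. The first part of the next theorem says that, for two-stage designs, the maximum norm in high dimension is the worst case.

\begin{theorem}\label{T:norms}
(i) Fix a norm on $\RR^d$ and $\beta>1$, and let $n=\lfloor\beta m\rfloor$. There are designs $\Xb_m\subset\Xb_n\subset\SC_d$ such that, as $m\to\infty$,
\[
\max_{k\in\{m,n\}}\left[\frac{\CR(\Xb_k)}{\CR_k^\star}\right]^d\leq\frac{\beta^2}{\beta^2-\beta+1}+o(1)\,.
\]
For each $\beta$, no smaller constant is valid for all norms and dimensions.

(ii) For every norm, every sequence in $\SC_d$ satisfies
\[
\limsup_{n\to\infty}\ n\,\omega\CR(\Xb_n)^d\geq\left[1-\int_0^1(2t^{1/d}-1)_+^d\,\mathrm{d}t\right]^{-1}.
\]
\end{theorem}

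\noindent\emph{Proof.}
(\textit{i}) The number of balls of radius $r$ needed to cover a box $B$ is equivalent to $\kappa\vol(B)\,r^{-d}$ as $r\to0$, where $\kappa>0$ depends only on the norm \cite[Sect.~10]{GL}. Requiring the centers to lie in $B$ adds only $O(r^{1-d})$ balls.

Set $v=1/(\beta^2-\beta+1)$ and take $\theta>\beta^2v$. Define $r_1$ and $r_2$ by $\kappa r_1^{-d}=m/\theta$ and $\kappa r_2^{-d}=\beta m/\theta$. At the first stage, cover a slab of volume $v$ at radius $r_2$ and the rest of $\SC_d$ at radius $r_1$. Asymptotically this takes $(\beta v+1-v)\,m/\theta=\beta^2v\,m/\theta<m$ points. At the second stage, cover the rest again at radius $r_2$. This adds $(1-v)\beta m/\theta=(\beta-1)\beta^2v\,m/\theta<(\beta-1)m$ points. Complete both stages arbitrarily, and let $\theta\downarrow\beta^2v$. The constant is optimal by the lower bound in Corollary~\ref{C:exact} and by Remark~\ref{R:large}.

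(\textit{ii}) Suppose that $\CR(\Xb_k)\leq r_k=[\theta/(k\omega)]^{1/d}$ for $k\geq m$. Put $r=r_n$, and add the balls of radius $r$ around $\xb_1,\ldots,\xb_n$ in order. Those not contained in $\SC_d$ cover a total volume $o(1)$ as $n\to\infty$.

Consider a ball contained in $\SC_d$, with center $\xb_{k+1}$, where $m\leq k<n$ and $r_k<2r$. Let $\zb(\xb)$ be the point of $\Xb_k$ nearest to $\xb$, with ties broken by index. By the triangle inequality, each Voronoi cell is star-shaped about its generator. The map
\[
\xb\mapsto\zb(\xb)+(r/r_k)\,[\xb-\zb(\xb)]
\]
is therefore injective and multiplies volumes by $(r/r_k)^d$. It moves each point of $\SC_d$ by at most $r_k-r$, to a point within distance $r$ of $\Xb_k$. Apply it to the ball of radius $2r-r_k$ around $\xb_{k+1}$. The image lies in the new ball, is already covered, and has volume
$\omega r^d(2r/r_k-1)^d=(\theta/n)\,[2(k/n)^{1/d}-1]^d$.
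Summing the increments gives
\[
1-o(1)\leq\theta\left[1-\frac1n\sum_{k=m}^{n-1}\left(2(k/n)^{1/d}-1\right)_+^d\right],
\]
and we let $n\to\infty$.
\carre

\begin{remark}[The Euclidean square]
For $d=2$ the bound in (ii) equals $24/17$. In the Euclidean norm, $n\pi(\CR_n^\star)^2\to2\pi/\sqrt{27}$ \cite{Kershner}. Every sequence in the square, whatever algorithm produces it, thus satisfies $\liminf_n\CR_n^\star/\CR(\Xb_n)<0.926$ for the criterion used in \cite{NPR}.
\fin
\end{remark}

\section{Conclusions}

In the maximum norm, and over a range of sizes that at most doubles, the trajectories of covering radii that incremental designs can achieve are described asymptotically by the single inequality \eqref{main}. The same inequality shows that, for infinite sequences in high dimension, nesting costs at least a factor close to two in the number of points.

Two questions remain open. The first is to describe the achievable trajectories for $n>2m$, and with them the exact value of $c_d$. Our construction stops at $n=2m$ because each added point is paired with its own initial point. The second is to find a sharp Euclidean counterpart of \eqref{main}, for which Theorem~\ref{T:norms}(\textit{ii}) is only a first bound.

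\appendix
\section*{Appendix}

In the first two proofs, $\varepsilon=n^{-1/(2d)}$, $L=\lceil1/\varepsilon\rceil$ and $G=\{0,1/L,\ldots,(L-1)/L\}$. Since $L+1\leq3/\varepsilon$, every $H\geq(n/2)^{1/d}$ satisfies
\begin{equation}\label{margin}
5(L+1)/H\leq30\,\varepsilon\,.
\end{equation}

\paragraph{Proof of Theorem~\ref{T:converse}.}
\emph{Classes.} For $m\leq k<n$, let $\lambda_k$ be the largest element of $G$ not exceeding $(2-s_k/s_n)_+$. The $\lambda_k$ are nondecreasing, and
\begin{equation}\label{round}
2-\lambda_k\leq s_k/s_n+1/L\leq(1+\varepsilon)\,s_k/s_n\,.
\end{equation}
We form $L+1$ classes. Class $i$ has a lattice, with determinant $D_i$, and a budget $N_i$. For each $\lambda\in G$ there is one class with lattice $\Lambda_\lambda$ and budget $\#\{k:\lambda_k=\lambda\}$. The last class has lattice $\ZZ^d$ and budget $2m-n\geq0$. The budgets sum to $m$. Define $H$ by
\[
H^d=\sum_iN_iD_i=n-\sum_{k=m}^{n-1}\lambda_k^d\,.
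\]
Then $H^d\geq m\geq n/2$, and \eqref{main} gives $H\geq1/s_n$. Set $H'=H-5(L+1)$. By \eqref{margin}, $H'\geq(1-30\varepsilon)H>0$. We build the design in $[0,H']^d$ and rescale it at the end.

\emph{Slabs.} The numbers $w_i=N_iD_i/H^{d-1}-5$ sum to $H'$. We can therefore cover $[0,H']^d$ by consecutive slabs $S_i$ of dimensions $w_i\times H'\times\cdots\times H'$, one for each class with $w_i>0$.

The \emph{base points} of such a class are the points of its lattice within distance $3/2$ of $S_i$. By the proof of Lemma~\ref{L:lattice}, the lattice has a fundamental domain inside $[0,2]^d$. The translates of this domain by the base points are disjoint, and lie in a box whose sides exceed those of $S_i$ by 5. The number of base points is thus at most
\[
(w_i+5)(H'+5)^{d-1}/D_i\leq N_i\,.
\]
Add arbitrary base points so that every class, with or without a slab, has exactly $N_i$ of them. In class $\lambda$, give each base point $\zb$ the \emph{partner} $\zb+\eb_d$.

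By Lemma~\ref{L:lattice}, cubes of side $2-\lambda$ around the base points of class $\lambda$ cover its slab. So do cubes of side 1 around these points and their partners. Indeed, in both coverings, a cube that meets the slab belongs to a lattice point within distance $3/2$ of it. The slab of the last class is covered by cubes of side 1 around its base points.

\emph{Order.} List the $m$ base points first. For $k=m,\ldots,n-1$, let $\xb_{k+1}$ be an unused partner in class $\lambda_k$. For $m\leq k<n$, the prefix $\Xb_k$ contains all partners of the classes $\lambda<\lambda_k$. It therefore covers every slab with cubes of side $2-\lambda_k$. The full design covers every slab with cubes of side 1.

Rescale by $1/H'$ and project onto $\SC_d$. From \eqref{round} and $1/H\leq s_n$ we obtain, for $m\leq k\leq n$,
\[
2\CR(\Xb_k)\leq\frac{1+\varepsilon}{1-30\varepsilon}\,s_k\leq(1+62\varepsilon)\,s_k\,,
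\]
where the last step uses $\varepsilon\leq1/60$.
\carre

\paragraph{Proof of Theorem~\ref{T:packing}.}
\emph{Necessity.} Center open cubes of side $p_m$ at $\xb_1,\ldots,\xb_m$, and an open cube of side $(2p_k-p_m)_+$ at $\xb_k$ for each $k>m$. For any two nonempty cubes, with indices $i<k$, the mean of the sides is at most $p_{\max\{k,m\}}\leq\|\xb_i-\xb_k\|$. The cubes are thus disjoint. They lie in a cube of side $1+p_m$, which gives $V\leq(1+p_m)^d$.

\emph{Lattices.} For $\lambda\in G$, let $\Lambda'_\lambda$ be generated by $\ub_j=\eb_j-\lambda\eb_{j+1}$ for $j<d$ and $\ub_d=\eb_d+\lambda\eb_1$. Its determinant is $1+\lambda^d$. The fundamental parallelepiped centered at the origin lies in $[-1,1]^d$, and has $\ub=\frac12\sum_j\ub_j$ as a vertex.

Let $\yb=\sum_jq_j\ub_j$, where the $q_j$ are either integers, not all zero, or all in $\ZZ+1/2$. Extend them to $j\in\ZZ$ by $q_{j+d}=-q_j$. Then $\|\yb\|=\max_{j\in\ZZ}(q_j-\lambda q_{j-1})$. The extended sequence is periodic and not constant. Writing $q^\star$ for its maximum, there is thus an index $j$ with $q_j=q^\star$ and $q_{j-1}\leq q^\star-1$. Hence $\|\yb\|\geq(1-\lambda)q^\star+\lambda$. It follows that distinct points of $\Lambda'_\lambda$ are at distance at least 1 from each other, and at distance at least $(1+\lambda)/2$ from $\Lambda'_\lambda+\ub$.

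\emph{Construction.} For $m<k\leq n$, let $\lambda_k$ be the largest element of $G$ not exceeding $(2p_k/p_m-1)_+$. The $\lambda_k$ are nonincreasing, and
\begin{equation}\label{round2}
(1+\lambda_k)/2\geq\max\{1/2,\ p_k/p_m-\varepsilon/2\}\geq(1-\varepsilon)\,p_k/p_m\,.
\end{equation}
Form $L+1$ classes as in the previous proof, with $\Lambda'_\lambda$ in place of $\Lambda_\lambda$. Now $H^d=\sum_iN_iD_i=m+\sum_k\lambda_k^d$. We have $H^d\geq n/2$, and $V\leq1$ gives $H\leq1/p_m$.

A box with first side $N_iD_i/H^{d-1}+2$ and other sides $H+2$ contains at least $N_i$ points of the lattice of class $i$. Indeed, the parallelepipeds centered at these points cover a box of volume $N_iD_i$. Place one such box for each class along the first axis, with gaps of length 3. Select $N_i$ base points in each. In class $\lambda$, give each base point $\zb$ the partner $\zb+\ub$. Points of different classes are at distance at least 1, and all points lie in a cube of side $H+5(L+1)$.

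List the base points first, and let $\xb_k$ be an unused partner in class $\lambda_k$ for each $k>m$. The minimum distance is at least 1 in $\Xb_m$, and at least $(1+\lambda_k)/2$ in $\Xb_k$ for $k>m$. After rescaling to $\SC_d$, \eqref{margin} and \eqref{round2} give
\[
2\PR(\Xb_k)\geq\frac{1-\varepsilon}{1+30\varepsilon}\,p_k\geq(1-31\varepsilon)\,p_k\,.
\]
This completes the proof.
\carre

\paragraph{Proof of Theorem~\ref{T:plane}.}
Put $\tau=(1+\sqrt2)/2$. The two lower bounds are \eqref{two} with $d=\beta=2$ and \eqref{new} with $d=2$. For the upper bounds we use a self-similar chain of lattices, and stagger its refinements across the domain as in the one-dimensional construction of \cite{dBE}. Nested sequences of lattices have been proposed for design before; see \cite{BB}.

Let $a=1-1/\sqrt2$, and let $\Gamma$ be generated by $\ub=(1,-a)$ and $\vb=(-2a,1)$. Its determinant is $1-2a^2=1/\tau$. Both generators have a positive coordinate sum, so the first step in the proof of Lemma~\ref{L:lattice} gives $\Gamma+[0,1]^2=\RR^2$. With $A=2^{-1/2}\,\mathrm{diag}(1,-1)$, we have
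\[
A^{-1}\ub=2\ub+\vb\,,\qquad A^{-1}\vb=-2\ub-2\vb\,.
\]
Therefore $\Gamma\subset A\Gamma\subset A^2\Gamma\subset\cdots$.

Fix $c>0$ and an integer $p\geq1$. Cut $\SC_2$ into $p$ equal strips $S_0,\ldots,S_{p-1}$. For $t=pi+j$ with $i\geq0$ and $0\leq j<p$, set
\[
\Gamma_t=c\,2^{-j/(2p)}A^i\Gamma\,,\qquad h_t=c\,2^{-t/(2p)}\,.
\]
Up to a reflection in an axis, $\Gamma_t$ equals $h_t\Gamma$. It thus covers the plane with squares of side $h_t$ and has determinant $h_t^2/\tau$. Also, $\Gamma_t\subset\Gamma_{t+p}$.

At step $t$, append those points of $\Gamma_t$ within distance $h_t/2$ of $S_j$ that have not yet been used for this strip. The points used so far for $S_j$ that lie inside it are exactly those of $\Gamma_t\cap S_j$. There are $\tau/(p\,h_t^2)+O(1/h_t)$ of them. Those lying outside number $O(1/h_t)$ in total, by summing a geometric series. After step $t$, the size $n_t$ of the design and its covering radius therefore satisfy, as $t\to\infty$,
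\[
n_t\sim\frac\tau p\sum_{l=0}^{p-1}h_{t-l}^{-2}\,,\qquad 2\CR(\Xb_{n_t})\leq h_{t-p+1}\,.
\]
For $n_t\leq n\leq n_{t+1}$ we have $\Theta(\Xb_n)\leq n_{t+1}h_{t-p+1}^2$, which tends to $(\tau/p)\sum_{l=1}^p2^{l/p}$. Letting $p\to\infty$ gives $\Theta_2\leq\tau/\log2$.

Finally, take $p=1$ and $c^2>\tau$. Then $n_t\sim\tau\,2^t/c^2$, so $n_t\leq2^t$ and $\Theta(\Xb_{2^t})\leq2^th_t^2=c^2$ for all large $t$. Letting $c^2\downarrow\tau$ proves the first claim.
\carre

\end{document}
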